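# Occupation Measure Heuristics Are Nearly Exact on Two Classes of Counter Tasks with Generic Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Occupation measure heuristics bound the cost of a stochastic shortest path problem from below by a linear program over expected action counts. We bound their error on *counter tasks*, which describe $N$ interchangeable objects or resource units, each of which may be abandoned for a finite penalty. The linear program ignores fluctuations, and its error can be of order $\sqrt N$. We show, for two classes of tasks, that this requires exceptional outcome probabilities.

First, take a fixed task with no shared control variable and no unreachable counter, and scale its initial state by $N$. For all probabilities outside a proper algebraic set, every solution of the regrouped operator-counting constraints, scaled by $N$, is realised by a policy up to $O(\log N)$ actions. The heuristic's error is then $O(\log N)$, which is tight.

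Second, allow a shared control variable of diameter $D$. Assume that every counter either starts with at least $\kappa N$ units, or can be purchased and is produced and consumed in layers. If the probabilities are drawn independently with densities at most $\phi$, the expected error is polynomial in $\log N$, $\phi$, $D$, $1/\kappa$, the number of effects, and the largest cost, precondition or increment. No non-degeneracy assumption or condition number appears.

## Introduction

Linear programs (LPs) over action counts are an established source of admissible heuristics for deterministic planning (van den Briel et al. 2007, Pommerening et al. 2014), including numeric planning (Piacentini et al. 2018). Trevizan, Thiébaux, and Haslum (2017) carried them over to stochastic shortest path problems (SSPs). Their heuristic $h^{\rm roc}$ requires the outcomes of each action to occur in the right proportions. Their heuristic $h^{\rm pom}$ ties together the occupation measures of projections. Both extend to constrained SSPs (C-SSPs), and Klößner et al. (2022) later explained occupation measure heuristics as cost partitionings.

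These results compare heuristics with one another. They leave open how much of the true cost is recovered once probabilities are taken into account. Even in deterministic planning, accuracy has mostly been studied one domain at a time, as the number of objects grows (Helmert and Mattmüller 2008).

This paper gives domain-independent answers for tasks that grow by adding interchangeable objects or resource units. The natural guess is an error of order $\sqrt N$: the LP balances production and consumption in expectation, whereas a policy must pay for the fluctuations. This error does occur. However, a fluctuation in the frequency of an outcome looks to the LP like a small change in the probability of that outcome. For most probabilities the LP can adapt to such a change, and we show that a policy can use the same adaptation to cancel the fluctuation.

Our first result (Theorem 3) concerns fixed tasks without a shared control variable. Their actions may combine several objects, and may use them cyclically. For generic probabilities, the regrouped constraints describe the achievable expected action counts up to $O(\log N)$. This gives $h^{\rm roc}$ an operational meaning. For a probabilistic SAS$^+$ task whose actions test every variable they change, and with a penalty for unmet goals, it is the optimal cost per copy of solving many copies with interchangeable parts (Corollary 4).

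The constant in Theorem 3 depends on the task and its probabilities. Our main result (Theorem 7) replaces it by a polynomial, on average over a perturbation of the probabilities. It covers tasks with a connected control variable, large stocks, and purchasable intermediate goods that are made in layers. The proof rests on a monotonicity law: along the log-barrier solutions of the LP, the dual price of an outcome divided by the count of its action never decreases as that outcome becomes more likely. One consequence is that, in a connected SSP with large budgets and perturbed probabilities, respecting the budgets on every run costs only polylogarithmically more than respecting them in expectation (Corollary 8).

The closest earlier work is in operations research, where such LPs are called fluid relaxations. Following a fluid solution in batches, with safety stocks that can be logarithmic, is a known technique (Maglaras 2000, Dai and Weiss 2002, Meyn 2005), and we use it. In resource allocation, the gap to the LP is constant under non-degeneracy (Jasin and Kumar 2012), and can be of order $\sqrt N$ without it (Bumpensanti and Wang 2020). Chen (2026) finds the same division with a controlled Markov state. The logarithmic bounds of Jiang and Ye (2024) for constrained MDPs depend on a gap and a condition number. Polylogarithmic guarantees without non-degeneracy are known for accepting or rejecting exogenous requests (Jiang, Ma, and Zhang 2022, Chen and Wang 2025). Finally, perturbing every entry of an LP makes it well conditioned (Dunagan, Spielman, and Teng 2011), but destroys the structure of a planning task. We perturb only the probabilities of existing outcomes, so our LPs may remain degenerate and badly conditioned.

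In summary, we contribute: (1) a tight logarithmic accuracy theorem for generic probabilities, (2) a smoothed accuracy theorem with polynomial constants, and (3) examples showing why both need restrictions on the probabilities and on the task.

## Background: SSPs with Counters

**Counter tasks.** A *counter task* has a finite set $Q$ of *control states*, $d$ counters and a finite set $A$ of actions. A state is a pair $(q,x)\in Q\times\mathbb N^d$.

Each action $a$ has a cost $c_a$, a precondition $x\ge g_a$ with $g_a\in\mathbb N^d$, and finitely many effects $e=0,1,\dots$. Effect $e$ has probability $p_{a,e}>0$ and adds $\Delta_{a,e}\in\mathbb Z^d$ to the counters, where $g_a+\Delta_{a,e}\ge0$. A *control action* also requires a control state $q_a$, and its effect $e$ leads to a control state $q_{a,e}$. Other actions neither test nor change the control state. If $|Q|=1$, we regard all actions as being of the second kind.

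The initial state is $(q_0,x_0)$ and the goal is $x=0$. We write $V^*$ for the infimum of the expected cost over the policies that reach the goal almost surely. Policies may depend on the history.

**Dead ends.** Every counter has a deterministic, non-control *disposal action*, which requires and removes one unit at a non-negative cost. This cost can be zero for a finished object or unused fuel, and a penalty for an unfinished job. All other actions cost at least 1.

**Parameters.** Let $n$ be the total number of effects of all actions. Let $K\ge1$ bound every $c_a$, $\|g_a\|_\infty$ and $\|\Delta_{a,e}\|_1$. The task has *diameter at most* $D\ge1$ if, ignoring counter preconditions, every control state can be reached from every other in at most $D$ expected steps. The *free probabilities* are $p=(p_{a,e})_{a,\,e\ge1}$, with $p_{a,0}$ taking the remainder.

**The heuristic.** Let $W=\mathbb R^d\times\{f\in\mathbb R^Q:\sum_qf_q=0\}$. Represent an effect by
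$$E_{a,e}=(\Delta_{a,e},\ \mathbf 1_{q_{a,e}}-\mathbf 1_{q_a})\in W,$$
with second part zero for non-control actions. Let $M$ be the matrix whose column $a$ is $\sum_ep_{a,e}E_{a,e}$. The heuristic is

$$h=\min_{y\ge0}\ c\cdot y\quad\text{s.t. (C1), (C2)}\tag{LP 1}$$
$$x_{0,i}+(My)_i=0\quad\text{for every counter } i\tag{C1}$$
$$\mathbf 1_{q_0}(q)+(My)_q\ge0\quad\text{for every } q\in Q.\tag{C2}$$

Here (C1) is the net change constraint, with the regrouping constraints of Trevizan, Thiébaux, and Haslum substituted in as $Y_{a,e}=p_{a,e}y_a$. Constraint (C2) is their flow constraint for the projection onto the control variable. A policy of finite expected cost has finite expected action counts, and these satisfy both constraints. Hence $h\le V^*$.

## From Operator Counts to Policies

We first measure how well a count vector can absorb its own noise. For $e\ge1$, let $\delta_{a,e}=E_{a,e}-E_{a,0}$. This vector has two roles. It is the displacement caused by one surplus occurrence of $e$, and it is the derivative of column $a$ of $M$ with respect to $p_{a,e}$.

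**Definition 1** (Instability). *For $v\in\mathbb R^A_{\ge0}$ with support $F$, and $\xi\in W$, let*
$$\|\xi\|_v^2=\min\Big\{\sum_{b\in F}(z_b/v_b)^2\ :\ Mz=\xi,\ z\text{ supported in }F\Big\},$$
*or $\infty$ if no such $z$ exists. The instability of $v$ is*
$$\Phi(v)=\sum_{a\in F}\sum_{e\ge1}v_a\|\delta_{a,e}\|_v^2 .$$

Executing $v$ causes displacements of about $\sqrt{v_a}\,\delta_{a,e}$. When $\Phi(v)$ is small, these can be undone by small relative changes of the counts. The definition gives $\Phi(tv)=\Phi(v)/t$, and $\Phi(v)\le9\Phi(y)$ whenever $y/3\le v\le y$. Inequalities and absolute values of vectors are componentwise.

Call $v$ *balanced* if the control part of $Mv$ is zero. The *traffic* of $v$ through counter $i$ is
$$\mathrm{tr}_i(v)=\sum_{a,e}v_a\,p_{a,e}\,|\Delta_{a,e,i}|\le K\|v\|_1 .$$

**Theorem 1** (Tracking). *Consider a task of diameter at most $D$. Let $v^1,\dots,v^J$ be balanced count vectors with a common non-empty support $F$, where $F=A$ unless $|Q|=1$. Let $C_0=2^{14}$ and $R,\ell\ge1$. Suppose that*

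- *(T1) $v^j\le Rv^{j+1}$ for $j<J$;*
- *(T2) $\Phi(v^j)\le1/(C_0R^2n\ell)$ for all $j$;*
- *(T3) $v^j_a\ge C_0R^2n^3D\ell$ for all $j$ and $a\in F$.*

*Given initial counters $x^0$, let $x^j_i=x^0_i+(M(v^1+\dots+v^j))_i$. Put $L=\sum_j\|v^j\|_1$ and $\rho=2Jn\exp(-\ell)$. If counter preconditions are ignored, there is a policy that executes at most $2L$ actions and has the following properties.*

*(a) With probability at least $1-\rho$, it runs $J$ batches, every counter $i$ stays within $4\,\mathrm{tr}_i(v^j)+2nK\ell$ of $x_i^{j-1}$ during batch $j$, and the final counters $x$ satisfy $\|x-x^J\|_1\le K\|v^J\|_1$.*

*(b) Its vector of expected action counts is within $\|v^J\|_1+4\rho L^2$ of $\sum_jv^j$ in the 1-norm.*

The proof is in the appendix. Each batch corrects the displacement left by the previous one. The corrections for noise are linear in that noise, so they cost nothing in expectation. It remains to find cheap count vectors of small instability.

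## Accuracy for Generic Probabilities

In this section $|Q|=1$, and $x_0=N\hat x$ for a fixed non-zero $\hat x\in\mathbb N^d$. The *reachable* counters form the least set that contains the support of $\hat x$, and contains every counter increased by an effect of an action whose precondition is supported in the set. Other counters stay at zero on every run. They can be deleted, together with the actions that require them.

**Definition 2** (Generic probabilities). *The vector $p$ is generic if every minor of the matrix $[M\mid\hat x]$ that vanishes at $p$ vanishes identically as a polynomial in the free probabilities.*

The non-generic vectors lie in the zero set of one non-zero polynomial, so they form a nowhere dense set of measure zero.

**Lemma 2.** *If $p$ is generic, $y\ge0$ and $My=-\hat x$, then $\Phi(y)<\infty$.*

*Proof.* Let $F$ be the support of $y$, and choose $B\subseteq F$ indexing a basis of the column space of $M_F$. This space contains $\hat x$. By genericity, every submatrix of $[M\mid\hat x]$ has constant rank near $p$. So for $p'$ near $p$, the columns in $B$ remain a basis of the column space of $[M_F(p')\mid\hat x]$.

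Keep the coordinates of $y$ outside $B$ fixed, and solve for those in $B$. This gives a smooth function $y(p')$, supported in $F$, with $M(p')y(p')=-\hat x$. Differentiating with respect to $p_{a,e}$ gives $M\dot y=-y_a\delta_{a,e}$. Hence $\|\delta_{a,e}\|_y<\infty$ for $a\in F$. ∎

**Theorem 3** (Logarithmic accuracy). *Fix a counter task with one control state, a vector $\hat x$ from which all counters are reachable, and generic probabilities. Fix any $y\ge0$ with $My=-\hat x$. For every $N\ge2$, some policy reaches the goal from $N\hat x$ with expected action counts $Ny+O(\log N)$. In particular,*
$$h\le V^*\le h+O(\log N).$$
*For non-generic probabilities, the same holds with $O(\sqrt{N\log N})$. The constants may depend on everything except $N$.*

The proof, in the appendix, manufactures a logarithmic safety stock and then applies Theorem 1 to equal batches. The bound for non-generic probabilities is the classical fluid argument, included for comparison.

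## Relationship with Regrouped Operator Counting

Let $\Pi$ be a probabilistic SAS$^+$ task in which every variable changed by an action occurs in its precondition. Scale its costs to be at least 1. Remove the atoms and actions that are unreachable in the delete relaxation of its all-outcomes determinisation.

Fix a penalty $\lambda\ge0$. Let $\Pi_\lambda$ be the task in which each variable must finally be *retired*. Retirement is free if the variable's value is compatible with the goal, and costs $\lambda$ otherwise. The *replicated task* $\Pi_\lambda^N$ has $N$ copies of each variable. An action may be applied to any choice of one copy of each variable in its precondition.

**Corollary 4.** *For all probabilities, $V^*(\Pi_\lambda^N)/N\to h^{\rm roc}(\Pi_\lambda)$. For generic probabilities,*
$$V^*(\Pi_\lambda^N)=N\,h^{\rm roc}(\Pi_\lambda)+O(\log N)=h^{\rm roc}(\Pi_\lambda^N)+O(\log N).$$
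*The generic statement also holds for C-SSPs and $h^{\text{c-roc}}$, if the secondary cost bounds are scaled by $N$ and some LP solution satisfies them strictly.*

*Proof.* Count the unretired copies that have each value. States with the same counts are symmetric, so we obtain a counter task with the same optimal cost. It has one counter per atom, retirement is disposal, and $\hat x$ indicates the initial atoms.

The task $\Pi_\lambda$ has a complete goal and no "sometimes" producers or consumers. Its net change and regrouping constraints therefore reduce to $My=-\hat x$. Moreover, $h^{\rm roc}(\Pi_\lambda^N)=Nh^{\rm roc}(\Pi_\lambda)$: summing the constraints over the copies gives "$\ge$", and solving the copies separately gives "$\le$". Theorem 3 now proves the unconstrained claims.

For C-SSPs, let $y^*$ be optimal and $y^\circ$ strictly feasible. Run the policy for $y^\circ$ with probability $C(\log N)/N$, and that for $y^*$ otherwise. For large $C$ and $N$, the slack gained exceeds the $O(\log N)$ error in every secondary cost. The primary cost changes by $O(\log N)$. ∎

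Trevizan, Thiébaux, and Haslum propose strengthening their heuristics with merges and landmarks. At the initial state of a generic replicated task, no admissible strengthening can gain more than $O(\log N)$.

## More Background: Smoothing and Central Points

We now allow any number of control states, and put $N=\|x_0\|_1\ge1$. Fix $\kappa\in(0,1]$, and call counter $i$ *stocked* if $x_{0,i}\ge\kappa N$.

**Definition 3** (Layered task). *A task is layered if the following hold.*

1. *Every unstocked counter has a purchase action: a deterministic, non-control action without precondition that adds one unit.*
2. *The actions can be given ranks in $\{1,\dots,n\}$ so that, for every unstocked counter, each action that can increase it has a smaller rank than each action that can decrease it.*
3. *All actions that can change the control state have the same rank.*

Stocked counters may be used and replenished in any pattern. A typical layered task has an agent who moves between workstations, turns raw materials into parts and parts into products, and fills orders under a fuel budget.

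**Smoothed probabilities.** We use smoothed analysis (Spielman and Teng 2004) in its bounded-density form (Beier and Vöcking 2006). The probabilities are *$\phi$-smooth*, for $\phi\ge1$, if the free probabilities are independent and each has density at most $\phi$ on some interval. Throughout the product of these intervals, all $p_{a,e}$ must be positive and the diameter must be at most $D$. Adding independent uniform noise of width $1/\phi$ to given probabilities is an example. The planner knows the probabilities drawn, and both $h$ and $V^*$ refer to them.

**Central points.** Let $b=(x_0,0)\in W$. For $\beta,\gamma>0$, the *central point* $y(\beta,\gamma)$ minimises
$$c\cdot y-\gamma\sum_a\ln y_a\qquad\text{s.t.}\qquad My=-\beta b,\quad y>0 .$$
It is a balanced count vector for a fraction $\beta$ of the task. It is characterised by feasibility and the existence of dual prices $w\in W$ with
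$$r_a:=c_a+(M^\top w)_a=\gamma/y_a\quad\text{for all }a.\tag{1}$$

The next lemma is proved in the appendix by standard arguments. Its last part is the near-monotonicity of the central path (Vavasis and Ye 1996). Put $\Lambda=10K^2D/\kappa$.

**Lemma 5.** *In a layered task of diameter at most $D$, the vectors $y=y(\beta,\gamma)$ and $w$ exist, are unique, and depend smoothly on $p$. If $n\gamma\le\beta N$, then*

1. $\|y\|_1\le5K^2\beta N$;
2. *$|w\cdot\delta_{a,e}|\le\Lambda$ and $y_a\ge\gamma/\Lambda$ for all $a,e$;*
3. $c\cdot y\le\beta(h+\Lambda)+n\gamma$;
4. *$y\le3n\,y(\beta',\gamma)$ for all $\beta'\ge\beta/2$.*

## Polynomial Accuracy for Smoothed Probabilities

The key step is a quantitative counterpart of Lemma 2.

**Lemma 6** (Monotonicity law). *Under the assumptions of Lemma 5, for every action $a$ and effect $e\ge1$,*
$$\frac{\partial}{\partial p_{a,e}}\left(\frac{w\cdot\delta_{a,e}}{y_a}\right)\ \ge\ \gamma\,\|\delta_{a,e}\|_y^2 .\tag{2}$$
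*If the probabilities are $\phi$-smooth, $\beta\le1$ and $\Lambda\le\gamma\le\beta N/n$, then*
$$\mathbb E\,\Phi(y(\beta,\gamma))\le\frac{2\phi n\Lambda\,\big(1+\ln(5K^2N)\big)}{\gamma}.$$

*Proof.* Write $\delta=\delta_{a,e}$ and $\mu=w\cdot\delta$, and use a dot for the derivative in $p_{a,e}$. Differentiating $My=-\beta b$ and (1) gives
$$M\dot y=-y_a\delta,\qquad (M^\top\dot w)_{a'}+\mu\,[a'=a]=-\gamma\,\dot y_{a'}/y_{a'}^2 .$$
Multiply the second equation by $\dot y_{a'}$, sum over $a'$, and substitute the first. This yields
$$y_a\dot\mu-\mu\dot y_a=\gamma\sum_{a'}(\dot y_{a'}/y_{a'})^2 .$$
Divide by $y_a^2$. The left side becomes the derivative of $\psi:=\mu/y_a$. The right side is at least $\gamma\|\delta\|_y^2$, because $z=-\dot y/y_a$ satisfies $Mz=\delta$. This proves (2).

Now fix the other free probabilities, and let $p_{a,e}$ range over its interval. By Lemma 5, we have $|\mu|\le\Lambda$ and $1\le y_a\le U:=5K^2N$. Hence $|\psi|\le\Lambda$ and $y_a\le\min(U,\Lambda/|\psi|)$. Since $\psi$ is non-decreasing,
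$$\gamma\int y_a\|\delta\|_y^2\,dp_{a,e}\ \le\int y_a\dot\psi\,dp_{a,e}\ \le\int_{-\Lambda}^{\Lambda}\min\Big(U,\frac{\Lambda}{|\psi|}\Big)d\psi\ =\ 2\Lambda(1+\ln U).$$
Multiply by the density bound $\phi$, average over the other probabilities, and sum over the at most $n$ pairs $(a,e)$. ∎

Instability thus forces a bounded monotone quantity to increase. Its integral is limited, however many bases the LP has and however they are conditioned.

**Theorem 7** (Polynomial accuracy). *There is an absolute constant $C$ such that every layered counter task with diameter at most $D$ and $\phi$-smooth probabilities satisfies*
$$\mathbb E\,[V^*-h]\ \le\ C\,\phi\,n^{10}K^9D^2\kappa^{-3}\,\ln^5(2nKN/\kappa).$$
*The bound is attained by a policy built from a number of central points that is polynomial in $n$, $K$, $1/\kappa$ and $\log N$.*

The proof is in the appendix. The policy first runs growing batches that slightly favour producers, which fills the intermediate counters. It then runs shrinking batches with the opposite bias. Lemma 6 shows that a polylogarithmic barrier weight makes all these batches stable, on average over $p$.

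If every counter is stocked, the task is layered, with a single rank and no need for purchases. The counters then act as hard budgets. Let $V^{\rm exp}$ be the optimal cost of the corresponding C-SSP. In it, counter preconditions are dropped, the policy stops after finitely many steps in expectation, and the counters need only be zero in expectation at that time.

**Corollary 8** (Hard versus expected budgets). *If every counter is stocked, the diameter is at most $D$ and the probabilities are $\phi$-smooth, then $\mathbb E[V^*-V^{\rm exp}]$ obeys the bound of Theorem 7.*

*Proof.* The expected counts of a policy for the C-SSP satisfy (C1) and (C2). So $h\le V^{\rm exp}\le V^*$. ∎

## Limits of the Guarantees

In these examples, every action other than a disposal costs 1.

**Must some probabilities be excluded?** Yes. Start with $N$ raw units, whose disposal costs 2. One action turns a raw unit into an $X$ with probability $p$, and into a $Y$ otherwise. Another consumes an $X$ and a $Y$. Units of $X$ and $Y$ can be purchased, or disposed of at cost 1. This task is layered and has one control state.

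Value a raw unit at $3/2$, and an $X$ or $Y$ at $1/2$. The two main actions cost exactly the value they remove. Every other action costs at least $1/2$ more than the value it removes. Let $Z$ be the number of $X$ outcomes minus the number of $Y$ outcomes in $N$ independent trials, of which the policy uses a prefix. At least $|Z|$ purchases and disposals are needed, so $V^*\ge3N/2+\mathbb E|Z|/2$. For $p=1/2$ we have $h=3N/2$, and the error is $\Omega(\sqrt N)$.

**Could the all-outcomes determinisation do as well?** No. In the same task, its optimal plan costs at most $3N/2+1$. For every $p\ne1/2$, even the perfect heuristic for this determinisation has error $\Omega(N)$.

**Is the logarithm in Theorem 3 necessary?** Yes. Start with $N$ jobs, whose disposal costs 2. Units of $X$ and $Y$ can be purchased, and their disposal is free. Two actions each require a job, an $X$ and a $Y$, and remove the job. They turn one $X$ into a $Y$ with probabilities $p<1/2$ and $p'>1/2$ respectively. Otherwise they turn one $Y$ into an $X$.

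Mixing the two actions gives $h=N$. A run with $B$ purchases and $U$ abandoned jobs costs $N+B+U$. Choose $k=\Theta(\log N)$ with $p^{k+1}\ge N^{-1/2}$. Decide the outcome of the $t$-th job by a uniform random number, so that a value below $p$ turns an $X$ into a $Y$ under either action. With probability tending to 1, the first $N-k$ numbers include $k+1$ consecutive values below $p$. Executing those jobs uses $k+1$ distinct purchased units, so $B+U>k$. The error is therefore $\Omega(\log N)$ on an open set of probabilities.

**Can the two task classes be merged?** Not by dropping both restrictions. Take two control states, with actions to switch between them. In state $i\in\{1,2\}$, a deterministic action consumes a job of type $i$ and turns a unit of $X_i$ into one of $X_{3-i}$. There are $N$ jobs of each type, with disposal cost 2. The counters $X_i$ start empty and can be purchased.

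Here $h=2N$. With $B$ purchases and $T$ switches, at most $B(T+1)$ jobs get done, so $V^*=2N+\Omega(\sqrt N)$. Hence neither the single control state in Theorem 3 nor the ranks in Theorem 7 can simply be removed.

## Conclusion

We have proved upper bounds on the error of occupation measure heuristics for two classes of counter tasks. In both, the regrouped operator-counting LP captures the optimal cost up to a polylogarithmic term, for generic or smoothed probabilities, and its solutions can be turned into policies.

The results concern large counts and give no useful guarantee for an arbitrary propositional task. The polynomial in Theorem 7 is large, and we have not tried to reduce it. Both theorems let the probabilities of distinct actions vary independently, so parameters shared between action types are not covered. They also rely on the planner's freedom to interleave actions. When decisions come in fixed stages, as in finite-horizon restless bandits, Yan, Wang, and Ying (2024) report that degeneracy is common even in random instances. The last example suggests one direction for stronger heuristics, which is to price the trade-off between holding stock and switching control states.

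## Appendix

### Proof of Theorem 1

**The policy.** Let $q_0$ be the starting control state. Before batch $j$, we maintain a vector $z^j$ such that the current state $(q,x)$ satisfies
$$(x,\mathbf 1_q)=(x^{j-1},\mathbf 1_{q_0})+Mz^j,\qquad|z^j|\le v^j/2.\tag{3}$$
Initially $z^1=0$. Write $v=v^j$ and $u=v-z^j$, so that $v/2\le u\le3v/2$. Let $k_a$ and $k_{a,e}$ count the executions of $a$ and the occurrences of its effect $e$ in this batch.

First execute each non-control action $\lfloor u_a\rfloor$ times. Then repeatedly select, among the control actions of the current control state, one with the least ratio $k_a/u_a$. Execute it if this ratio is below 1, and otherwise end the batch. On every run, $k\le2v$.

Call the batch *typical* if, at all times during it and for all $a\in F$ and $e$,
$$|k_{a,e}-p_{a,e}k_a|\le2\sqrt{\ell v_ap_{a,e}}+\ell.\tag{4}$$
We use the maximal Bernstein inequality (Freedman 1975). For partial sums $S_m$ of independent Bernoulli($p$) variables, it states that
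$$\Pr\Big[\max_{m\le T}|S_m-mp|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2(Tp+t/3)}\Big).$$
Apply it to the successive outcomes of each action, with $T=\lfloor2v_a\rfloor$. A batch is then atypical with probability at most $2n\exp(-\ell)$. The policy stops after batch $J$ or after the first atypical batch.

Let $z_{a,e}$ attain the minimum defining $\|\delta_{a,e}\|_v$. At the end of the batch, set
$$\zeta^j=\sum_{a\in F,\,e\ge1}(k_{a,e}-p_{a,e}k_a)\,z_{a,e},\qquad z^{j+1}=k-u+\zeta^j.\tag{5}$$
The batch changes the state by $M(k+\zeta^j)$, so the equation in (3) is preserved. We show that in a typical batch both $|\zeta^j|$ and $|k-u|$ are at most $v/(4R)$. By (T1), this preserves the inequality in (3).

**Noise.** Since $v_a\ge\ell$, the right side of (4) is at most $3\sqrt{\ell v_a}$. By Cauchy–Schwarz and (T2),
$$|\zeta^j|\le3\sqrt{\ell n\Phi(v)}\;v\le v/(4R).$$

**Counts.** For non-control actions in $F$, $|k_a-u_a|\le1\le v_a/(4R)$. Suppose now that $|Q|\ge2$, and note that $|Q|\le n$.

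Let $\alpha_q\le2$ be the least final ratio among the control actions of $q$. The selection rule gives, for each of these actions,
$$\alpha_qu_a\le k_a\le\alpha_qu_a+1 .$$
The state in which the batch ends has $\alpha_q\ge1$.

Let $\alpha>\alpha'$ be consecutive distinct values among the $\alpha_q$, and let $S=\{q:\alpha_q\ge\alpha\}$. Let $f$ and $f'$ be the sums of $u_ap_{a,e}$ over the effects that leave and enter $S$, respectively. By (3) and balance, the control part of $Mu$ is the difference of two unit vectors. Hence $|f-f'|\le1$.

By the diameter bound, some action leaves $S$ with probability at least $1/D$. So (T3) gives $f\ge C_0R^2n^3\ell/2$. Using $v\le2u$ and Cauchy–Schwarz, the errors (4) add up to at most $5\sqrt{\ell nf}$ in either direction. The actual numbers of exits from $S$ and entries into $S$ differ by at most one. Therefore
$$\alpha f-5\sqrt{\ell nf}\ \le\ \alpha'(f+1)+n+5\sqrt{\ell nf}+1 .$$
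It follows that
$$\alpha-\alpha'\le14\sqrt{\ell n/f}\le20/(\sqrt{C_0}\,Rn).$$
Summing over consecutive values gives $\alpha_q\ge1-20/(\sqrt{C_0}R)$ for all $q$. Since also $k_a<u_a+1$ and $u\le3v/2$, we obtain $|k-u|\le v/(4R)$.

**Part (a).** Suppose all batches are typical. By (3), counter $i$ starts batch $j$ within $\mathrm{tr}_i(v^j)/2$ of $x_i^{j-1}$. By (4), $k_{a,e}\le3v_ap_{a,e}+2\ell$, so the counter moves by at most $3\,\mathrm{tr}_i(v^j)+2nK\ell$ during the batch. The final displacement is $Mz^{J+1}$, and $|z^{J+1}|\le v^J$.

**Part (b).** Let $T$ be the last batch executed. By (5), the total count vector is
$$\sum_{j\le T}v^j+z^{T+1}-\sum_{j\le T}\zeta^j .$$
The last sum has mean zero, by optional stopping for bounded times. If all batches are typical, then $T=J$ and $\|z^{T+1}\|_1\le\|v^J\|_1$.

Otherwise, the omitted vectors $v^j$ have total norm at most $L$, and $\|k-u\|_1\le2L$. Also $|\zeta^T|\le2\sqrt{nL\Phi(v^T)}\,v^T\le Lv^T$. So the first two terms differ from $\sum_jv^j$ by at most $3L+L^2\le4L^2$. This case has probability at most $\rho$. ∎

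### Proof of Theorem 3

We may assume that $N$ is large.

**Safety stock.** For each counter, some finite sequence of action–effect pairs is applicable from a multiple of $\hat x$ and leaves that counter positive. This follows by induction on reachability: run enough copies of the sequences for the earlier counters, each on its own share of the initial state, and then apply the producing action. Concatenation gives one sequence, applicable from some $m\hat x$, that leaves all counters positive.

A *trial* attempts this sequence on a fresh share $m\hat x$, and stops at the first deviating outcome. It uses no units outside its share, and succeeds with a fixed positive probability. Let $S\ge\ln N$. By a Chernoff bound, $O(S)$ trials yield at least $S$ units of every counter with probability at least $1-1/N$. They use $N'=O(S)$ copies of $\hat x$, execute $O(S)$ actions, and leave $O(S)$ units.

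**Generic probabilities.** Put $\ell=5\ln N$ and $R=D=1$. By Lemma 2, there is $t=O(\log N)$ such that $v=ty$ satisfies (T2) and (T3). Build a safety stock with
$$S=4K\|v\|_1+2nK\ell+K=O(\log N).$$
Then apply Theorem 1 to $J=\lfloor(N-N')/t\rfloor$ copies of $v$, and finally dispose of everything. If the stock is not obtained, or a prescribed action is inapplicable, dispose of everything at once.

Once the stock is obtained, every $x^j_i$ is at least $S$. So in the event of Theorem 1(a), all counters stay at least $K$, all preconditions hold, and $O(\log N)$ units remain at the end. The other runs have total probability $O(1/N)$ and contain $O(N)$ actions. By Theorem 1(b), the expected counts are
$$Jty+O(\log N)=Ny+O(\log N).$$
Taking $y$ optimal bounds $V^*$.

**Arbitrary probabilities.** Take $S$ to be a large multiple of $\sqrt{N\ln N}$. In round $j=1,\dots,N-N'$, execute each action $a$ exactly $\lfloor jy_a\rfloor-\lfloor(j-1)y_a\rfloor$ times. By Hoeffding's inequality and a union bound, all counters stay within $S-K$ of their nominal values with probability $1-O(1/N)$. The accounting is as before. ∎

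### Proof of Lemma 5

**Existence.** If $|Q|\ge2$, choosing control actions uniformly gives an irreducible Markov chain on $Q$. Its stationary flow is positive on all control actions and is balanced. Give every other action count 1, and scale all counts down until each stocked counter loses less than $\beta x_{0,i}$. Increasing purchases and disposals then gives a positive solution of $My=-\beta b$.

For any non-negative solution, the counts of the non-disposal actions sum to at most $c\cdot y$. Summing the counter equations therefore gives
$$\|y\|_1\le\beta N+2K\,c\cdot y.\tag{6}$$
So the strictly convex objective has a unique minimiser.

The matrix $M$ maps onto $W$. Indeed, the disposal columns span the counter part, and a function on $Q$ orthogonal to the control parts of all columns is harmonic for an irreducible chain, hence constant. Thus $w$ is unique, and the Jacobian of the optimality conditions is non-singular. Smoothness follows from the implicit function theorem.

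**Part 1.** Write $w=(\omega,\eta)$ for the counter and control parts. By (1),
$$c\cdot y=\beta\,\omega\cdot x_0+|A|\gamma.\tag{7}$$
Since $r_a>0$ for the disposal actions, $\omega_i\le K$. So $c\cdot y\le2K\beta N$, and (6) gives the claim.

**Part 2.** For an unstocked counter, its purchase action gives $\omega_i\ge-K$. By (7), $\omega\cdot x_0\ge-N$. So a stocked counter has $\omega_ix_{0,i}\ge-N-KN$. In all cases $|\omega_i|\le2K/\kappa$.

For a control action, $r_a>0$ now gives
$$\eta(q_a)\le3K^2/\kappa+\sum_ep_{a,e}\,\eta(q_{a,e}).$$
Summing along a policy that goes from $q$ to $q'$ in at most $D$ expected steps yields $\eta(q)-\eta(q')\le3K^2D/\kappa$. Hence $|w\cdot E_{a,e}|\le\Lambda/2$. This gives $|w\cdot\delta_{a,e}|\le\Lambda$ and $\gamma/y_a=r_a\le\Lambda$.

**Part 3.** Let $y^*$ solve (LP 1). Then $My^*=(-x_0,f-\mathbf 1_{q_0})$ for a probability distribution $f$ on $Q$. So
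$$0\le r\cdot y^*=h-\omega\cdot x_0+\eta\cdot f-\eta(q_0).$$
Thus $\omega\cdot x_0\le h+\Lambda$, and (7) gives the claim.

**Part 4.** Let $y'$ and $r'$ belong to $(\beta',\gamma)$. The vector $r-r'$ lies in the row space of $M$, and $y/\beta-y'/\beta'$ lies in its kernel. Their orthogonality gives
$$\frac{\gamma y_a}{\beta y_a'}\le\frac{r'\cdot y}{\beta}+\frac{r\cdot y'}{\beta'}=|A|\gamma\Big(\frac1\beta+\frac1{\beta'}\Big)\le\frac{3n\gamma}{\beta}.\qquad∎$$

### Proof of Theorem 7

All implied constants in this proof are absolute. Set
$$\sigma=\frac{\kappa}{10K^3},\qquad H=\Big\lceil\frac{72n^2}{\sigma}\Big\rceil,\qquad\varepsilon=\frac1{2H},\qquad\beta_j=\varepsilon(1-\varepsilon)^j\quad(j\ge0).$$
Then $\beta_{j+H}\ge\beta_j/2$. For a sufficiently large constant $C_1$, set
$$\ell=C_1\ln\frac{2nKN}{\kappa},\qquad R=6n,\qquad\gamma_0=3\Lambda C_0R^2n^3D\ell,\qquad\Phi_0=\frac1{9C_0R^2n\ell}.$$

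**Choosing the barrier weight.** For $\gamma\ge\gamma_0$, let $J(\gamma)$ be the number of indices $j$ with $\beta_jN\ge n\gamma$. Then
$$J(\gamma)\le1+\varepsilon^{-1}\ln N\le\ell/\varepsilon .$$
Call $\gamma$ *good* if $\Phi(y(\beta_j,\gamma))\le\Phi_0$ for all $j<J(\gamma)$. Every $\gamma>N$ is good, because $J(\gamma)=0$. By Lemma 6, Markov's inequality and a union bound,
$$\Pr[\gamma\text{ is not good}]\le\frac{2\phi n\Lambda\ell^2}{\varepsilon\,\Phi_0\,\gamma}.$$

Let $\Gamma$ be the least good value among the candidates $\gamma_0,2\gamma_0,4\gamma_0,\dots$. It equals $\gamma_0$ plus the sum of all smaller candidates, none of which is good. At most $\ell$ candidates are at most $N$. Hence
$$\mathbb E\,\Gamma\le\gamma_0+\frac{2\phi n\Lambda\ell^3}{\varepsilon\Phi_0}=O(\phi\,n^6K^5D^2\kappa^{-2}\ell^4).\tag{8}$$
Finding $\Gamma$ requires at most $\ell^2/\varepsilon$ central points.

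We now fix $p$ and construct a policy of expected cost at most
$$h+O(n^2K\ell\,\Gamma/\varepsilon).\tag{9}$$
Since $1/\varepsilon=O(n^2K^3/\kappa)$, (8) and (9) prove the theorem.

**The schedule.** Put $J=J(\Gamma)$ and $\tau=(1-\varepsilon)^J=\beta_J/\varepsilon$. Then $\sum_{j<J}\beta_j=1-\tau$ and $\tau N<n\Gamma/\varepsilon$. If $J=0$, disposing of everything costs at most $KN$ and satisfies (9). So assume $J\ge1$, which gives
$$n\Gamma/2\le\beta_JN<n\Gamma .$$

Let $y^j=y(\beta_j,\Gamma)$ and $\theta_a=\sigma(1-\mathrm{rank}(a)/n)$. Using componentwise products, split $y^j$ into
$$v^{j,+}=(1+\theta)y^j/3,\qquad v^{j,-}=(2-\theta)y^j/3 .$$
Both vectors lie between $y^j/3$ and $2y^j/3$. Both are balanced, because $\theta$ is constant on the actions that change the control state. The sequence
$$v^{J-1,+},\dots,v^{0,+},\ v^{0,-},\dots,v^{J-1,-}$$
satisfies (T1) by Lemma 5(4), (T2) because $\Gamma$ is good, and (T3) by Lemma 5(2).

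The policy first purchases $\lceil\kappa\tau N\rceil$ units of each unstocked counter. The counters then equal $(1-\tau)x_0+\bar x$, where the *reserve* $\bar x$ satisfies, for every $i$,
$$\bar x_i\ge\kappa\tau N\ge1440\,n^2K^3\beta_JN\ge40K^3\beta_JN+2nK\ell+K.\tag{10}$$
It next tracks the sequence above by Theorem 1, stopping if a prescribed action is inapplicable. Finally it disposes of everything.

**Preconditions.** Define $s^j_i=\beta_jx_{0,i}+(M(\theta y^j))_i$. We claim that, for every counter $i$,
$$s^j_i\ge\frac{\sigma}{2n}\,\mathrm{tr}_i(y^j).\tag{11}$$

If $i$ is stocked, Lemma 5(1) gives
$$|(M(\theta y^j))_i|\le\sigma\,\mathrm{tr}_i(y^j)\le\kappa\beta_jN/2\le\beta_jx_{0,i}/2,$$
which implies (11).

If $i$ is unstocked, no action can both increase and decrease it. Let $P$ and $P'$ be its expected production and consumption under $y^j$. Then $\beta_jx_{0,i}+P=P'$ and $\mathrm{tr}_i(y^j)=P+P'\le2P'$. Let $\theta^*\le1$ be the least value of $\theta$ on a producer. Every consumer has $\theta_a\le\theta^*-\sigma/n$. Hence
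$$s_i^j\ge\theta^*(\beta_jx_{0,i}+P)-(\theta^*-\sigma/n)P'=\sigma P'/n,$$
which proves (11).

From the definitions,
$$(Mv^{j,+})_i=(s^j_i-2\beta_jx_{0,i})/3,\qquad-(Mv^{j,-})_i=(s^j_i+\beta_jx_{0,i})/3 .$$
The nominal counters start at $(1-\tau)x_0+\bar x$ and end at $\bar x$. Count forwards from the start for $v^{j,+}$, and backwards from the end for $v^{j,-}$. In both cases, the nominal value of counter $i$ before the batch is at least
$$\bar x_i+\frac{\sigma}{6n}\sum_{j<j'<J}\mathrm{tr}_i(y^{j'}).\tag{12}$$

If $j+H<J$, Lemma 5(4) bounds each of the first $H$ summands from below by $\mathrm{tr}_i(y^j)/(3n)$. The second term of (12) is then at least $4\,\mathrm{tr}_i(y^j)$. Otherwise $\beta_j\le2\beta_J$, and Lemma 5(1) gives $4\,\mathrm{tr}_i(y^j)\le40K^3\beta_JN$. In either case, (10) shows that (12) is at least
$$4\,\mathrm{tr}_i(y^j)+2nK\ell+K .$$
So in the event of Theorem 1(a), every counter stays at least $K$ and every prescribed action is applicable.

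**Cost.** Here $L\le5K^2N$ and $\rho=4Jn\exp(-\ell)$. The cost of every run is bounded by a polynomial in $n$, $K$ and $N$. For large $C_1$, the runs outside the event of Theorem 1(a) therefore contribute $O(1)$ to the expected cost, as does the term $4K\rho L^2$.

The last batch has norm at most $5K^2\beta_{J-1}N\le10K^2n\Gamma$. By Theorem 1(b) and Lemma 5(3), the expected cost of tracking is at most
$$\sum_{j<J}c\cdot y^j+O(K^3n\Gamma)\ \le\ h+\Lambda+Jn\Gamma+O(K^3n\Gamma).$$
The initial purchases and the disposal of the reserve cost $O(nK(\tau N+1))=O(n^2K\Gamma/\varepsilon)$. Disposing of the final displacement costs $O(K^4n\Gamma)$. Since $J\le\ell/\varepsilon$, $K^3\le1/\varepsilon$ and $\Lambda\le\Gamma$, the total satisfies (9). ∎
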